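# The Price of Cost Function Ambiguity

Claude

*Autonomous unpublished manuscript*

## Sharp Limits on Decision-Driven Learning with Capped Costs and Gaussian Noise

Decision-aware learning is valued as a remedy for misspecified predictive models. With linear costs, it competes with the best linear decision rule at nearly the rate $N^{-1/2}$, however wrong the model is. Loke, Tang and Xiao study costs that are non-linear in a true outcome observed only with noise, and point out that the cost function is then ambiguous during training. We determine the price of this ambiguity in their route-choice problem with capped costs. We assume known standard Gaussian noise, fixed numbers of routes and features, and true outcomes with bounded second moments. With $d$ routes, the minimax excess cost over the best linear rule is asymptotic to $(1-1/d)\beta/\sqrt{\log N}$, where $\beta$ is Bernstein's constant. If some linear rule matches the oracle, the order is $(\log N)^{-3/2}$. We find the order in all intermediate cases, and a second exact constant in part of that range. Consequently, at a small root-mean-square misspecification $\delta$, improving on the worst-case guarantee of least squares by a sufficiently large constant factor takes $\exp(\Theta(\delta^{-2}))$ observations, or $\exp(\Theta(\delta^{-2/3}))$ if a perfect linear rule exists. Our main construction also closes a logarithmic gap in the separation rate for testing non-negativity of a Gaussian mean.

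*Key words:* joint prediction and optimization, cost function ambiguity, misspecification, minimax lower bounds, deconvolution

## 1. Introduction

A predictive model can be inaccurate and still contain a good decision rule. Decision-aware learning tries to find that rule by scoring candidates on the costs they incur. This presumes that the training data reveal those costs.

The decision-driven regularization (DDR) framework of Loke et al. (2020) draws attention to this presumption. There, the cost of a decision $y$ is $C(y;\check z)$, where $\check z$ is the true outcome, while the data record only $\tilde z=\check z+\epsilon$. In their non-linear example, a decision-maker picks one of several routes and pays for its travel time up to a cap. Capping the noisy time gives a biased cost. Capping the predicted time inherits the errors of the model. They call this difficulty *cost function ambiguity*, and regularize the learning problem with a mixture of the two costs. In their experiments, DDR recovers part of the gap between least squares and the oracle.

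How much better could any treatment of the ambiguity do? We answer this for capped costs under Gaussian noise and a misspecified linear model. The ambiguity can be resolved, but only at a logarithmic rate. Over a wide range of misspecification levels, least squares is minimax optimal up to a constant factor. With linear costs, decision-aware learning would almost eliminate the excess cost over the best linear rule.

### 1.1. Frameworks for Learning under Misspecification

For linear costs, empirical optimization (EO) over linear rules has excess cost $N^{-1/2}$ up to logarithms, without correct specification (El Balghiti et al. 2019, Hu et al. 2022). Elmachtoub and Grigas (2022) introduced the SPO+ surrogate for this setting. Huang and Gupta (2024) and Bennouna et al. (2024) develop surrogates with guarantees under misspecification. For non-linear costs, Elmachtoub et al. (2023) show that integrated learning has the asymptotic advantage when the model is wrong. In these works, the observed cost of a decision is unbiased for its objective value. That property fails for $C(y;\check z)$.

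Non-linear functions of unobserved means are known to be troublesome. Conditional stochastic optimization handles them with repeated observations in the same context (Hu et al. 2020). The corresponding obstacle in reinforcement learning is the double-sampling problem (Sutton and Barto 2018, Duan et al. 2021). Here there is one observation per context, and the noise law is known.

The closest technical work concerns non-smooth functionals. Following Lepski et al. (1999), Cai and Low (2011) show that the average absolute value of $N$ unbounded Gaussian means can be estimated at rate $(\log N)^{-1/2}$ and no faster. For bounded means, they obtain an exact result involving Bernstein's constant. Blanchard et al. (2018), using priors of Juditsky and Nemirovski (2002), prove a lower bound $\sqrt N(\log N)^{-3/2}$ for testing non-negativity of an $N$-dimensional mean. Their upper bound is $\sqrt N$. The use of nearly indistinguishable mixtures, and both exponents as lower bounds for these other problems, come from this literature.

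Our procedure also uses two established ideas: correcting a loss for noise (Stefanski 1989, Natarajan et al. 2013), and diversifying decisions under ambiguity (Manski 2009).

### 1.2. Contributions of this Paper

Our main results concern capped route choice with known Gaussian noise, fixed dimensions and bounded second moments.

1. We determine the order of the minimax excess cost as a function of the sample size, the misspecification $\delta\ge\sqrt{\log N/N}$, and the regret of the best linear rule (Theorem 1). The lower bound covers every learning method.
2. We obtain exact leading constants in two regimes (Theorem 2). The second comes from matching constructions for a one-sided approximation problem (Propositions 2 and 3).
3. We give an example with a perfect linear rule in which DDR with squared loss has non-vanishing regret under every calibration (Proposition 4). We also show that known uniform noise permits an exact removal of the ambiguity (Proposition 5).
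4. We show that the lower bound of Blanchard et al. (2018) has the correct order (Corollary 2).

**Organization of Paper.** Section 2 presents the model and main results. Section 3 gives analytical illustrations, and Section 4 concludes. All proofs are in Appendix A.

## 2. Cost Function Ambiguity under Misspecification

Fix $d\ge2$ routes and $p\ge1$ features. The features and true outcomes $(x,\check z)\in\mathbb R^p\times\mathbb R^d$ have an unknown law $P$. The decision-maker observes $N$ independent copies of $(x,\tilde z)$, where
$$\tilde z=\check z+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_d)\text{ independent of }(x,\check z).$$
Route $j$ costs $Q(\check z_j)$, where $Q(t)=\min\{t,0\}=-t_-$. Thus outcomes are measured from the cap, in units of the noise standard deviation.

A *rule* $\pi$ assigns a route to each $x$, possibly at random. Its cost and its regret against the oracle are
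$$C(\pi)=\mathbb E\,Q(\check z_{\pi(x)}),\qquad \operatorname{Reg}(\pi)=C(\pi)-\mathbb E\min_jQ(\check z_j).$$
The class $\Pi$ of *linear rules* consists of the rules that pick the first index minimizing $w_j^\top x+w_{0j}$. Such a choice also minimizes the predicted capped cost. A *method* is any map, possibly randomized, from the data to a rule. Its output need not be linear.

**Definition 1 (Minimax excess cost).** Fix $M\ge1$. For $\delta\in(0,\infty]$ and $\Delta\in[0,\infty]$, let $\mathcal P(\delta,\Delta)$ contain the laws such that, for every $j$,
$$\mathbb E\check z_j^2\le M^2,\qquad \inf_{w,w_0}\mathbb E(\check z_j-w^\top x-w_0)^2\le\delta^2,\qquad \inf_{\pi\in\Pi}\operatorname{Reg}(\pi)\le\Delta .$$
The minimax excess cost is
$$\mathcal R_N(\delta,\Delta)=\inf_{\text{methods }\hat\pi}\ \sup_{P\in\mathcal P(\delta,\Delta)}\Big\{\mathbb E\,C(\hat\pi)-\inf_{\pi\in\Pi}C(\pi)\Big\}.$$

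Here $\delta$ measures how wrong the model is for prediction, and $\Delta$ how wrong it is for decisions. The letters $c$ and $K$ denote positive constants that depend only on $d,p,M$ and may change between occurrences. Table 1 lists the remaining notation.

| Symbol | Meaning |
|---|---|
| $\ell$ | $\log N$ |
| $m_N$ | $\min\{\ell,\ \log(2+1/(\Delta\sqrt\ell))\}$, equal to $\ell$ when $\Delta=0$ |
| $\rho_N$ | $1/(m_N\sqrt\ell)$ |
| $\gamma$ | $\max_{s>0}s^2/\cosh^2s\approx0.4392$ |
| $\kappa$ | $\pi\gamma/2\approx0.6899$ |
| $\varphi$ | The standard normal density |

*Table 1. Notation*

We also use
$$\beta=\inf_g\ \sup_{t\in\mathbb R}\big||t|-g(t)\big|,$$
where $g$ ranges over real entire functions of exponential type at most 1. By a theorem of Bernstein (see Lubinsky 2007), this is the classical Bernstein constant, $\beta\approx0.2802$ (Varga and Carpenter 1985).

**Illustration 1.** *Take two routes, with $x$ standard normal and independent of $\check z$. Let $\check z_2=0$. Let $\check z_1=-1$ with probability $1/4$, and $\check z_1=1$ otherwise. Always taking route 1 matches the oracle.*

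*The expected true costs are $(-1/4,\,0)$. The expected empirical costs $\mathbb E\,Q(\tilde z_j)$ are approximately $(-0.333,\,-0.399)$. Least squares predicts $(1/2,\,0)$ in the limit, so the estimated costs are $(0,0)$. No convex combination of the empirical and estimated costs prefers the correct route.*

### 2.1. Surrogate Costs

Gaussian noise suppresses frequency $k$ by the factor $e^{-k^2/2}$. We therefore replace $Q$ by a function that contains only low frequencies. It need not be uniformly close to $Q$. When the comparison rule is nearly perfect, there is little harm in exaggerating the advantage of a better route.

**Definition 2 (Surrogate).** A real entire function $S$ of exponential type at most $T$ is a $(T,B,\Lambda)$-*surrogate* if $|S(t)|\le(1+\Lambda)(1+|t|)$ on $\mathbb R$ and, for all real $a,b$,
$$Q(b)-Q(a)\le S(b)-S(a)+B+\Lambda\big(Q(a)-Q(b)\big)_+.\tag{1}$$

If $S$ is a $(1,B,\Lambda)$-surrogate and $T\ge1$, then $S(Tt)/T$ is a $(T,B/T,\Lambda)$-surrogate.

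Lemma 2 in the Appendix supplies a function $\psi$ with $\psi*\varphi=S$. For a finitely supported distribution $\nu$ on $\Pi$, put $y_{nj}(\nu)=\nu\{\pi:\pi(x_n)=j\}$. Our procedure, *deconvolved empirical optimization*, solves
$$\min_\nu\ \frac1N\sum_{n=1}^N\Big[\sum_{j=1}^dy_{nj}(\nu)\,\psi(\tilde z_{nj})+\frac B2\|y_n(\nu)\|_2^2\Big],\tag{DEO}$$
and draws $\hat\pi$ from a minimizer. The quadratic term spreads decisions across routes that the surrogate cannot separate.

**Proposition 1.** *Let $S$ be a $(T,B,\Lambda)$-surrogate with $T\ge1$. For every $P\in\mathcal P(\delta,\Delta)$, with the convention $0\cdot\infty=0$, (DEO) satisfies*
$$\mathbb E\,C(\hat\pi)-\inf_\Pi C\le\Big(1-\frac1d\Big)B+\Lambda\Delta+K(1+\Lambda+B)\,e^{T^2/2+2T}\sqrt{\ell/N}.$$

**Proposition 2 (Surrogates).** *Fix a small $\xi>0$.*

*(a) There is a $(1,\beta+\xi,0)$-surrogate.*

*(b) For all sufficiently large $m$, there is a $(1,(\kappa+\xi)/m,e^m)$-surrogate.*

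The same constants appear in pairs of outcome laws that agree at low frequencies. For probability laws $F,G$ on $\mathbb R$, write $\operatorname{gap}(F,G)=\int t_-\,dF-\int t_-\,dG$. This is the saving from taking a route with law $F$ over one with law $G$.

**Proposition 3 (Ambiguous pairs).** *Fix a small $\xi>0$. In each case below, there are laws $F,G$ with the stated properties whose characteristic functions agree on $[-1,1]$.*

*(a) Both have finite second moments, and $\operatorname{gap}(F,G)\ge\beta-\xi$.*

*(b) For any sufficiently large $m$, both have second moments at most $K_\xi/m^2$, and*
$$\operatorname{gap}(F,G)\ge\frac{\kappa-\xi}{m},\qquad\int_{t<0}(1+|t|)\,dG\le e^{-m}.$$

### 2.2. Properties of the Minimax Excess Cost

**Theorem 1 (Rate).** *There is $N_0=N_0(d,p,M)$ such that, for all $N\ge N_0$, $\delta\in(0,\infty]$ and $\Delta\in[0,\infty]$,*
$$c\min\{\delta,\rho_N\}\le\mathcal R_N(\delta,\Delta)\le K\min\big\{\delta+\sqrt{\ell/N},\ \rho_N\big\}.$$
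*Least squares attains the first term of the upper bound. (DEO), tuned using $\Delta$, attains the second. The lower bound holds even if $x$ is standard normal and $\check z$ is a deterministic function of $x$.*

Least squares is therefore minimax optimal up to a constant whenever $\sqrt{\ell/N}\le\delta\le\rho_N$. Loke et al. (2020) argue that non-linear costs call for decision information in the learning stage. Theorem 1 leaves room for constant-factor gains, and for larger gains on particular instances. It excludes a better worst-case order in this range.

**Corollary 1 (Improving on least squares).** *Fix a sufficiently small $c_0>0$. Let $N_*$ be the least $N\ge N_0$ with $\mathcal R_N(\delta,\Delta)\le c_0\delta$. As $\delta\to0$,*
$$\log N_*\asymp\delta^{-2}\quad\text{if }\Delta=\infty,\qquad\qquad\log N_*\asymp\delta^{-2/3}\quad\text{if }\Delta=0.$$

Without the cap, $O(\delta^{-2}\log(1/\delta))$ observations suffice for the same target, by Lemma 1 in the Appendix.

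**Theorem 2 (Exact constants).** *Let $N\to\infty$, with $\delta$ and $\Delta$ allowed to depend on $N$. Suppose that $\delta/\rho_N\to\infty$.*

*(i) If $\Delta\sqrt\ell\to\infty$, then*
$$\mathcal R_N(\delta,\Delta)=(1+o(1))\Big(1-\frac1d\Big)\frac{\beta}{\sqrt{\log N}}.$$

*(ii) If $\Delta\sqrt\ell\to0$ and $\log(1/\Delta)=o(\ell)$, then*
$$\mathcal R_N(\delta,\Delta)=(1+o(1))\Big(1-\frac1d\Big)\frac{\kappa}{m_N\sqrt{\log N}}.$$

### 2.3. Special Cases

Keep $\delta>0$ fixed.

**Case of $\Delta=\infty$.** Nothing is assumed about the best linear rule. With two routes, the minimax excess cost is asymptotic to $\beta/(2\sqrt{\log N})$. The same value holds for every fixed $\Delta>0$.

**Case of $\Delta=(\log N)^{-s}$, with $s>1/2$.** The best linear rule is very close to the oracle, but this helps only by a factor of order $\log\log N$:
$$\mathcal R_N\sim\frac{(1-1/d)\,\kappa}{(s-1/2)\sqrt{\log N}\,\log\log N}.$$

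**Case of $\Delta=0$.** Excess cost now equals regret, and $\mathcal R_N\asymp(\log N)^{-3/2}$. In the lower-bound instances, one fixed route is optimal at every $x$. The whole difficulty lies in identifying it.

## 3. Analytical Illustration

### 3.1. Comparison against DDR

With squared loss, the DDR model for this problem is
$$\min_w\ \sum_n\|\tilde z_n-\hat z_n(w)\|_2^2+\lambda\,r\Big(\frac1N\sum_n\min_j\big\{\mu Q(\tilde z_{nj})+(1-\mu)Q(\hat z_{nj}(w))\big\}\Big).$$
Here $\hat z_{nj}(w)=w_j^\top x_n+w_{0j}$, $\lambda\ge0$, $\mu\le1$, and $r$ is real-valued and non-increasing.

**Proposition 4.** *In Illustration 1, the regret of the linear rule given by any DDR minimizer converges in probability to $1/4$. This holds for every choice of $\lambda,\mu,r$, including choices that depend on the data or on $P$.*

That instance belongs to $\mathcal P(1,0)$, where (DEO) has expected regret $O((\log N)^{-3/2})$.

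### 3.2. Altering the Noise

The model of Loke et al. (2020) allows general mean-zero noise, and their simulations use uniform noise. For that law, the ambiguity has an exact remedy: round the observation before capping it. This applies the principle of dithered quantization (see Gray and Stockham 1993).

**Proposition 5.** *Suppose instead that each $\epsilon_j$ is uniform on $[-\alpha,\alpha]$, with $\alpha$ known. Let $\psi(t)=Q(2\alpha\lfloor t/(2\alpha)+1/2\rfloor)$. Then $\mathbb E\,\psi(t+\epsilon_j)=Q(t)$ for all $t$. Minimizing $\sum_n\psi(\tilde z_{n,\pi(x_n)})$ over $\Pi$ has expected excess cost at most $K(1+\alpha)\sqrt{\ell/N}$ on $\mathcal P(\infty,\infty)$.*

The logarithmic barrier thus depends on the noise law as well as on the cap.

### 3.3. Testing Non-negativity

The construction behind Proposition 2(b) also gives an optimal test of whether any outcomes lie below the cap.

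**Corollary 2.** *Observe $\tilde z\sim\mathcal N(\check z,I_N)$, with $\check z\in\mathbb R^N$ deterministic. For an absolute constant $K$, there are tests of*
$$\check z\ge0\qquad\text{against}\qquad\|\check z_-\|_2\ge K\sqrt N(\log N)^{-3/2}$$
*whose two worst-case error probabilities tend to zero.*

Theorem 3.6 of Blanchard et al. (2018) shows that a separation of this order is necessary for any fixed total error probability below $8/9$. The minimax separation rate is therefore $\sqrt N(\log N)^{-3/2}$.

## 4. Conclusion

For capped costs under Gaussian noise, cost function ambiguity changes the minimax rate of misspecified decision learning from polynomial to logarithmic. The obstruction applies to every method, and remains when the model contains a perfect decision rule.

Two questions remain open. We have determined the order at $\Delta=0$, but not its leading constant. Also, (DEO) searches over mixtures of all linear rules, and we claim no running time polynomial in $p$ and $d$. It would be useful to know what a procedure as tractable as DDR can attain.

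# Appendices

## A. Omitted Proofs

We use two classical facts (Boas 1954, Hörmander 1983).

- **Paley–Wiener–Schwartz theorem.** A tempered distribution has Fourier transform supported in $[-T,T]$ if and only if it is an entire function of exponential type at most $T$ with polynomial growth on $\mathbb R$.
- **Bernstein's inequality.** If such a function $f$ is bounded on $\mathbb R$, then $\sup_{\mathbb R}|f'|\le T\sup_{\mathbb R}|f|$.

We write $\operatorname{sinc}s=(\sin s)/s$. Constants $K_\xi$ may depend on $\xi$.

### A.1. Proof of Proposition 1

**Lemma 1.** *Let $(x_n,u_n)$ be independent copies of $(x,u)\in\mathbb R^p\times\mathbb R^d$, and let $N\ge2$. Then*
$$\mathbb E\sup_{\pi\in\Pi}\Big|\frac1N\sum_nu_{n,\pi(x_n)}-\mathbb E\,u_{\pi(x)}\Big|\le K\sqrt{\ell/N}\,\big(\mathbb E\|u\|_2^2\big)^{1/2}.$$

*Proof.* A linear rule is determined by the signs of $\binom d2$ affine functions. By Sauer's lemma, $\Pi$ induces at most $N^K$ assignments on $N$ points. After symmetrization, conditionally on the sample, each assignment gives a sub-Gaussian variable with variance proxy at most $N^{-2}\sum_n\|u_n\|_2^2$. Apply the maximal inequality for finitely many sub-Gaussian variables, then Jensen's inequality. □

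**Lemma 2.** *For $T\ge1$, there is a real Schwartz function $V_T$ with*
$$\int(1+s^2)|V_T(s)|\,ds\le Ke^{T^2/2+2T}$$
*such that $(S*V_T)*\varphi=S$ for every entire $S$ of exponential type at most $T$ with polynomial growth on $\mathbb R$.*

*Proof.* Take an even smooth $\chi$ that equals 1 on $[-T-\frac12,T+\frac12]$, vanishes outside $[-T-1,T+1]$, and has derivatives of order at most three bounded independently of $T$. Define $\widehat V_T(k)=e^{k^2/2}\chi(k)$. Then $V_T*\varphi$ has Fourier transform $\chi$, which equals 1 near the spectrum of $S$. This gives the identity. By Cauchy–Schwarz and Plancherel,
$$\int(1+s^2)|V_T|\le K\big(\|\widehat V_T\|_2+\|\widehat V_T'''\|_2\big)\le KT^4e^{(T+1)^2/2}\le Ke^{T^2/2+2T}.\qquad\square$$

Set $\psi=S*V_T$. Then $|\psi(t)|\le K(1+\Lambda)e^{T^2/2+2T}(1+|t|)$.

The arrays $y(\nu)$ form a polytope, so (DEO) has a minimizer $\nu$. Fix $\pi\in\Pi$ and define
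$$u_j=\psi(\tilde z_j)-\psi(\tilde z_{\pi(x)})+B\,\mathbb 1\{j\ne\pi(x)\}.$$
The directional derivative of the objective from $\nu$ towards $\pi$ is non-negative:
$$\frac1N\sum_n\Big[\psi(\tilde z_{n,\pi(x_n)})-\sum_jy_{nj}\psi(\tilde z_{nj})+B\big(y_{n,\pi(x_n)}-\|y_n\|_2^2\big)\Big]\ge0.$$
Since $\|y_n\|_2^2\ge1/d$, this gives
$$\frac1N\sum_n\sum_jy_{nj}u_{nj}\le\Big(1-\frac1d\Big)B.\tag{2}$$

For $\pi'\in\Pi$, apply (1) with $a=\check z_{\pi(x)}$ and $b=\check z_{\pi'(x)}$ wherever the two rules disagree. We have $(Q(a)-Q(b))_+\le Q(a)-\min_jQ(\check z_j)$ and $\mathbb E[\psi(\tilde z_j)\mid x,\check z]=S(\check z_j)$. Hence
$$C(\pi')-C(\pi)\le\mathbb E\,u_{\pi'(x)}+\Lambda\operatorname{Reg}(\pi).$$
Average over $\pi'\sim\nu$, and use Lemma 1 and (2). Finally, let $C(\pi)$ decrease to $\inf_\Pi C$. □

### A.2. Proof of Proposition 2

For (a), choose $g$ of type at most 1 with $\sup_t||t|-g(t)|\le\beta+\xi$. Then $S(t)=(t-g(t))/2$ is within $(\beta+\xi)/2$ of $Q$, which gives (1) with $\Lambda=0$.

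For (b), fix $\xi\in(0,1/10]$ and let $\theta\in(0,1]$ be small.

**Step 1: a band-limited version of $\cos\sqrt t$.** Put $\alpha=\frac14+\frac{i}{4\theta}$ and
$$h(t)=e^{-i\theta t/2}\,{}_1F_1\big(\alpha;\tfrac12;i\theta t\big)=\frac{\Gamma(1/2)}{|\Gamma(\alpha)|^2}\int_0^1e^{i\theta t(u-1/2)}u^{\alpha-1}(1-u)^{\bar\alpha-1}\,du.$$
The second equality is the standard integral for Kummer's function (Olver et al. 2010, §13.4). It shows that $h$ has type at most $\theta/2$. Stirling's formula gives $|\Gamma(\frac14+is)|^2\sim2\pi s^{-1/2}e^{-\pi s}$ as $s\to\infty$, so
$$\sup_{\mathbb R}|h|\le K\theta^{-1/2}e^{\pi/(4\theta)}.\tag{3}$$

Kummer's equation $zf''+(\frac12-z)f'-\alpha f=0$ becomes $4th''+2h'+(1+\theta^2t)h=0$. Thus $Y(s)=h(s^2)$ solves
$$Y''+(1+\theta^2s^2)Y=0,\qquad Y(0)=1,\quad Y'(0)=0.$$
In particular, $h$ is real on $\mathbb R$, and $h(t)\to\cos\sqrt t$ locally uniformly in $\mathbb C$ as $\theta\to0$. Differentiation shows that $Y^2+Y'^2/(1+\theta^2s^2)$ is non-increasing for $s\ge0$. Hence $|h|\le1$ on $[0,\infty)$ and $|h'|\le1$ on $[1,\infty)$.

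**Step 2: damping.** Define
$$g(t)=h(t)\operatorname{sinc}^4\!\big(\xi\sqrt{t+\theta^2t^2}\big).$$
This function is entire, of type at most $\theta(\frac12+4\xi)\le1$. It converges locally uniformly, with its derivatives, to $g_0(t)=\cos\sqrt t\,\operatorname{sinc}^4(\xi\sqrt t)$. For all small $\theta$,
$$|g(t)|\le1,\qquad|g(t)|+|g'(t)|\le K_\xi(1+t)^{-2}\qquad(t\ge0),\tag{4}$$
$$(1+|t|)\big(|g(t)|+|g'(t)|\big)\le K_\xi\theta^{-5/2}e^{(\pi/4+2\xi)/\theta}\qquad(t\in\mathbb R).\tag{5}$$

To verify (4), use local convergence on $[0,1]$. For $t\ge1$, the argument $s=\xi\sqrt{t+\theta^2t^2}$ satisfies $s\ge\xi\sqrt t$ and $0\le ds/dt\le\sqrt2\,\xi$. Combine this with $|\operatorname{sinc}s|\le1/s$, $|\operatorname{sinc}'s|\le2/s$ and Step 1.

To verify (5), note that $t+\theta^2t^2\ge-1/(4\theta^2)$, so the damping factor is at most $e^{2\xi/\theta}$ on $\mathbb R$. For $|t|\ge2/\theta^2$ we have $t+\theta^2t^2\ge|t|$, so it is at most $\xi^{-4}t^{-2}$. With (3), this bounds $g$ and $tg$ as required. Bernstein's inequality for these two functions bounds $g'$ and $tg'$.

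**Step 3: the limiting error.** For $\tau\ge0$, let
$$e_0(\tau)=\gamma g_0(-\tau)^2-\tau=\gamma\cosh^2\!\sqrt\tau\,\Big(\frac{\sinh\xi\sqrt\tau}{\xi\sqrt\tau}\Big)^8-\tau.$$
The definition of $\gamma$ gives $e_0\ge0$. The power series of $e_0$ shows that it is strictly convex and unbounded, with $e_0(0)=\gamma$ and $e_0'(0)=\gamma(1+4\xi^2/3)-1<0$. Let $\tau_0$ be the positive solution of $e_0(\tau_0)=\gamma$. Then
$$0\le e_0\le\gamma\ \text{ on }[0,\tau_0],\qquad e_0'>0\ \text{ on }[\tau_0,\infty).\tag{6}$$

**Step 4: enforcing monotonicity.** For $A>\tau_0$, define
$$J(t)=\frac1{A^2}\int_t^\infty s^2\big(g(s)^2+g'(s)^2\big)\,ds+\frac1A\int_t^\infty(s-t)g(s)^2\,ds.$$
This function is non-negative and non-increasing on $\mathbb R$. By (4) and local convergence, we can fix $A$, independently of $\theta$, so that $J(-\tau_0)\le\xi$ for all small $\theta$. Put
$$S=-\gamma g^2-J,\qquad e=Q-S=Q+\gamma g^2+J.$$
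The function $S$ is entire, of type at most $\omega=\theta(1+8\xi)$. By (4), (6) and local convergence,
$$-\xi\le e\le\gamma+2\xi\quad\text{on }[-\tau_0,\infty).\tag{7}$$

We claim that $e$ is non-increasing on $(-\infty,-\tau_0]$ for small $\theta$. On $[-A,-\tau_0]$, this follows from (6), convergence of derivatives, and $J'\le0$. For $t\le-A$,
$$e'(t)\le1+2|g(t)g'(t)|-\big(g(t)^2+g'(t)^2\big)-\frac1A\int_{-A}^0g^2\le0,$$
because $A^{-1}\int_{-A}^0g^2\to A^{-1}\int_{-A}^0g_0^2>1$. This proves the claim. In particular, $e\ge-\xi$ everywhere.

**Step 5: the surrogate inequality.** By (5), for small $\theta$ both $S$ and $e$ are $\Lambda$-Lipschitz on $\mathbb R$, with
$$\Lambda=\exp\big((\pi/2+5\xi)/\theta\big).$$
Let $B=\gamma+3\xi$. Inequality (1) reads $e(b)-e(a)\le B+\Lambda(Q(a)-Q(b))_+$. There are three cases.

- If $b\ge-\tau_0$, it follows from (7) and $e(a)\ge-\xi$.
- If $a\le b<-\tau_0$, it follows from monotonicity.
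- If $b<-\tau_0$ and $a>b$, put $a'=\min\{a,-\tau_0\}$. Then $e(b)-e(a')\le\Lambda(a'-b)\le\Lambda(Q(a)-Q(b))$, and $e(a')-e(a)\le B$.

Therefore $\omega S(t/\omega)$ is a $(1,\omega B,\Lambda)$-surrogate. Its growth bound follows from the Lipschitz bound and $|S(0)|\le\gamma+\xi$. Taking $\theta=(\pi/2+5\xi)/m$ gives $\log\Lambda=m$ and
$$\omega B=\frac{(1+8\xi)(\gamma+3\xi)(\pi/2+5\xi)}{m}.$$
The numerator tends to $\kappa$ as $\xi\to0$, which proves (b). □

### A.3. Proof of Proposition 3

**Part (a).** Let $\mathcal S$ be the space of real Schwartz functions whose Fourier transforms vanish near $[-1,1]$. Suppose that $\int|t|u(t)\,dt\le(\beta-\xi)\|u\|_1$ for all $u\in\mathcal S$. By Hahn–Banach, some real $f$ with $\|f\|_\infty\le\beta-\xi$ satisfies $\int(|t|-f)u=0$ on $\mathcal S$. Then $|t|-f$ has spectrum in $[-1,1]$, so it agrees almost everywhere with an entire function of type at most 1. This contradicts the definition of $\beta$.

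Hence some $u\in\mathcal S$ has $\|u\|_1=2$ and $\int|t|u>2(\beta-\xi)$. Since $\int u=\int tu=0$, the densities $u_+$ and $u_-$ give the required laws.

**Part (b).** Fix $\xi\in(0,1/10]$. Choose $a>0$ with $(a/2)^2/\cosh^2(a/2)=\gamma$. For a large real parameter $n$, define
$$t(v)=n(\cosh v-1),\qquad\Omega(v)=n(v+\sinh v),\qquad W(\omega)=\frac{a^2\operatorname{sinc}^4(\xi\omega)}{(\omega^2+a^2)\sin\omega}.$$
For real $k$ with $|k|\le1-4\xi$, we apply the residue theorem to
$$e^{ikt(v)}\,W(\Omega(v))\,\Omega'(v)\tag{8}$$
in the strip $|\operatorname{Im}v|\le\pi$. For $v=u+ib$ in this strip, $\operatorname{Im}\Omega$ has the sign of $b$, and
$$|\operatorname{Im}\Omega|=n\big(|b|+\cosh u\,|\sin b|\big)\ge n|\sinh u\,\sin b|=|\operatorname{Im}t|.$$
Consequently,
$$\big|e^{ikt}\sin^4(\xi\Omega)\big|\le e^{|\operatorname{Im}\Omega|}.\tag{9}$$

*Poles.* For each integer $j$, the equation $\Omega(v)=j\pi$ has exactly one solution $v_j$ in the strip, and it is real. The residue there is $(-1)^jw_je^{ikt_j}$, where
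$$w_j=\frac{a^2\operatorname{sinc}^4(\xi j\pi)}{a^2+j^2\pi^2},\qquad0\le t_j=t(v_j)\le n\sinh^2v_j\le\frac{j^2\pi^2}{n}.\tag{10}$$

The equations $\Omega(v)=\pm ia$ force $|b|\le a/n<\pi/2$. Then $\operatorname{Re}\Omega=n(u+\sinh u\cos b)=0$ forces $u=0$. The solutions are therefore $\pm ib_*$, where $n(b_*+\sin b_*)=a$. Their residues sum to $-w_*e^{ikt_*}$, where
$$w_*=\frac a{\sinh a}\Big(\frac{\sinh\xi a}{\xi a}\Big)^4\ge\frac a{\sinh a},\qquad t_*=n(\cos b_*-1)\sim-\frac{a^2}{8n}.\tag{11}$$

*Vertical sides.* Keep $n$ fixed, and cut the strip at $u=\pm U$, where $\Omega(U)\in\pi(\mathbb Z+\frac12)$ and $U\to\infty$. On these sides, $|\sin\Omega|\ge ce^{|\operatorname{Im}\Omega|}$. This is immediate where $|\operatorname{Im}\Omega|\ge1$. Elsewhere $b=O(e^{-U})$, so $\operatorname{Re}\Omega=\pm\Omega(U)+O(e^{-U})$, and the bound again holds. By (9), the integrand is $O(|\Omega'|/|\Omega|^6)=O(e^{-5U})$. These sides contribute nothing in the limit.

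*Horizontal sides.* On $v=u\pm i\pi$,
$$t=-n(\cosh u+1),\qquad\Omega=n(u-\sinh u\pm i\pi).$$
The value of $t$ is real. Hence the contour integral of (8), divided by $2\pi i$, equals $\int e^{ikt}\,d\mathcal E(t)$ for a complex measure $\mathcal E$ on $\mathbb R$ that does not depend on $k$.

Put $m=(1-4\xi)\pi n$. On these sides, $|t|\asymp|\Omega|\asymp ne^{|u|}$, $|\Omega'|\le ne^{|u|}$, and $|W(\Omega)|\le K_\xi|\Omega|^{-6}e^{-m}$. Thus
$$\int(1+t^2)\,d|\mathcal E|\le K_\xi n^{-3}e^{-m}.\tag{12}$$

*The two laws.* The residue theorem now gives
$$\sum_{j\in\mathbb Z}(-1)^jw_je^{ikt_j}-w_*e^{ikt_*}=\int e^{ikt}\,d\mathcal E(t)\qquad(|k|\le1-4\xi).$$
By conjugating and replacing $k$ with $-k$, we may replace $\mathcal E$ by its real part $\mathcal E_+-\mathcal E_-$. Write $[t]$ for the unit mass at $t$, and set
$$F=\frac1Z\Big(w_*[t_*]+\sum_{j\text{ odd}}w_j[t_j]+\mathcal E_+\Big),\qquad G=\frac1Z\Big(\sum_{j\text{ even}}w_j[t_j]+\mathcal E_-\Big).$$
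The case $k=0$ shows that a single $Z$ normalizes both. Their characteristic functions agree for $|k|\le1-4\xi$. Moreover,
$$1=w_0\le Z\le\sum_{j\in\mathbb Z}\frac{a^2}{a^2+4j^2\pi^2}+o(1)=\frac a2\coth\frac a2+o(1).$$

Since $w_j\le K_\xi j^{-6}$ for $j\ne0$, (10)–(12) bound both second moments by $K_\xi/n^2$. Only $\mathcal E_-$ contributes to $G$ on the negative axis, so $\int_{t<0}(1+|t|)\,dG\le e^{-m}$ for large $n$. Finally,
$$\operatorname{gap}(F,G)\ge\frac{w_*|t_*|}Z-e^{-m}\ge(1-o(1))\frac{a^2}{8n\cosh^2(a/2)}=(1-o(1))\frac\gamma{2n}.$$

Multiply both random variables by $1-4\xi$. The characteristic functions then agree on $[-1,1]$, the moment and tail bounds persist, and the gap is at least $(1-o(1))(1-4\xi)^2\kappa/m$. Since $\xi$ is arbitrary, (b) follows. □

### A.4. Proof of Theorem 1 and Corollary 1

**Lemma 3.** *Let $F,G$ have second moments strictly below $\min\{\delta^2,1\}$, and $\operatorname{gap}(F,G)\ge0$. Suppose that either $G$ is supported on $[0,\infty)$ or $(d-1)\int t_-\,dG<\Delta$. Let $\tau$ be the total variation distance between $(F*\varphi)^{\otimes N}$ and $(G*\varphi)^{\otimes N}$. Then*
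$$\mathcal R_N(\delta,\Delta)\ge\Big(1-\frac1d-\tau\Big)\operatorname{gap}(F,G).$$
*This remains true when $x$ is required to be standard normal and $\check z$ a function of $x$.*

*Proof.* Under $P_j$, let $x$ be standard normal, $\check z_j\sim F$, and $\check z_i\sim G$ for $i\ne j$, all independently. The constant rule $j$ is linear and has regret at most $(d-1)\int t_-\,dG$. Thus $P_j\in\mathcal P(\delta,\Delta)$.

The test outcomes are independent of the test features and the training data. The excess cost of any method over the constant rule $j$ is therefore
$$\operatorname{gap}(F,G)\cdot P_j\{\hat\pi(x)\ne j\}.\tag{13}$$
Let $P_0$ give every route the law $G$. The laws of the data under $P_j$ and $P_0$ are at distance $\tau$. Some $j$ has $P_0\{\hat\pi(x)=j\}\le1/d$, and for this $j$, (13) gives the bound.

To make the outcomes a function of $x$, partition $\mathbb R^p$ into $I$ cells of equal Gaussian measure. On each cell, let $f$ be an independent draw from the outcome law of $P_j$, and set $\check z=f(x)$. By the law of large numbers, the resulting law belongs to $\mathcal P(\delta,\Delta)$ with probability tending to one as $I\to\infty$.

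Let $Z_f$ be the method's expected excess cost over rule $j$, given $f$. Then $\mathbb EZ_f^2\le K$. The $N$ training points and one test point occupy distinct cells except with probability at most $(N+1)^2/I$. When they do, their outcomes, averaged over $f$, are distributed as under $P_j$. By Cauchy–Schwarz, $\mathbb EZ_f$ converges to (13). So does its conditional expectation given membership in $\mathcal P(\delta,\Delta)$. The supremum over admissible $f$ is thus at least (13). □

**Lemma 4.** *Suppose $F,G$ have second moments at most 1, and their characteristic functions agree on $[-T,T]$, with $T\ge1$. Then $D=(F-G)*\varphi$ satisfies*
$$\int(1+t^4)D(t)^2\,dt\le KT^4e^{-T^2},\qquad\|D\|_1\le KT^2e^{-T^2/2}.$$

*Proof.* The transform $\widehat D$ vanishes on $[-T,T]$, and $|\widehat D|+|\widehat D''|\le K(1+k^2)e^{-k^2/2}$. Plancherel gives the first bound. Cauchy–Schwarz gives the second. □

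**Lower bound.** Apply Proposition 3(b) with a fixed small $\xi\le\kappa/2$ and $m=Am_N$. Here $A\ge2$ is a constant large enough for the proposition to apply and for $(d-1)2^{1-A}\le1$. This is possible because $m_N\ge\log2$. Divide both random variables by
$$T=\max\Big\{2\sqrt\ell,\ \frac{2\sqrt{K_\xi}}{m\min\{\delta,1\}}\Big\}.$$
The rescaled laws have second moments at most $\min\{\delta^2,1\}/4$. Their gap is at least $\kappa/(2mT)\ge c\min\{\delta,\rho_N\}$. Lemma 4 gives $\tau\le K\ell/N$.

If $m_N<\ell$, then $e^{-m_N}\le\Delta\sqrt\ell$, so
$$(d-1)\int t_-\,dG\le\frac{(d-1)e^{-Am_N}}{T}\le\frac{e^{-m_N}}{2\sqrt\ell}<\Delta.$$
If $m_N=\ell$, move all mass of $G$ on the negative axis to zero. This does not reduce the gap or increase the second moment, and it adds at most $N^{1-A}$ to $\tau$. In both cases, Lemma 3 gives the lower bound for large $N$.

**Upper bound for least squares.** At a training point, the regret of the least-squares rule is at most $\sum_j|\hat z_{nj}-\check z_{nj}|$, because $Q$ is non-decreasing and 1-Lipschitz. Least squares is an orthogonal projection of rank at most $p+1$, so
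$$\mathbb E\,\frac1N\sum_n(\hat z_{nj}-\check z_{nj})^2\le\delta^2+\frac{p+1}N.$$
Lemma 1, with $u_j=Q(\check z_j)-\min_iQ(\check z_i)$, now bounds the expected regret by $d\delta+K\sqrt{\ell/N}$. The excess cost is at most the regret.

**Upper bound for (DEO).** Take $T^2=\ell/2$ and fix $\xi$. If $m_N$ is below a sufficiently large constant, use the rescaled surrogate of Proposition 2(a). Proposition 1 gives excess cost at most $K/\sqrt\ell\le K\rho_N$.

Otherwise, use Proposition 2(b) with $m=m_N/8$. Whenever $e^{m_N}\ge4$, the definition of $m_N$ gives
$$\Delta\le2e^{-m_N}/\sqrt\ell.\tag{14}$$
Also $\Lambda=e^{m_N/8}\le N^{1/8}$. The three terms of Proposition 1 are therefore at most $K\rho_N$, $2e^{-7m_N/8}/\sqrt\ell$ and $N^{-1/8+o(1)}$. Each is $O(\rho_N)$, since $\rho_N\ge\ell^{-3/2}$. This proves Theorem 1.

For Corollary 1, take $c_0$ smaller than the constant $c$ of Theorem 1. Then $\mathcal R_N\le c_0\delta$ requires $\rho_N\le c_0\delta/c$, and is implied by $\rho_N\le c_0\delta/K$. Finally, $\rho_N\asymp\ell^{-1/2}$ when $\Delta=\infty$, and $\rho_N=\ell^{-3/2}$ when $\Delta=0$. □

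### A.5. Proof of Theorem 2

Fix a small $\xi>0$. In case (ii), $m_N\to\infty$ and $m_N=o(\ell)$.

**Upper bounds.** Take $T^2=(1-\xi)\ell$. In case (i), use Proposition 2(a). In case (ii), use Proposition 2(b) with $m=(1-\xi)m_N$. Then (14) gives $\Lambda\Delta\le2e^{-\xi m_N}/\sqrt\ell=o(\rho_N)$. In both cases, the last term of Proposition 1 is $N^{-\xi/2+o(1)}$. The leading terms are, respectively,
$$\Big(1-\frac1d\Big)\frac{\beta+\xi}T\qquad\text{and}\qquad\Big(1-\frac1d\Big)\frac{\kappa+\xi}{(1-\xi)m_NT}.$$

**Lower bounds.** Take $T^2=(1+2\xi)\ell$. Use Proposition 3(a) in case (i), and Proposition 3(b) with $m=(1+\xi)m_N$ in case (ii). Divide the random variables by $T$, and call the resulting laws $F,G$. Let $U$ have density $(2/\pi)(1+t^2)^{-2}$, let $q=N^{-\xi}$, and put
$$F'=(1-q)F+qU,\qquad G'=(1-q)G+qU.$$

Since $G'*\varphi\ge cq/(1+t^4)$, Lemma 4 gives
$$\chi^2(F'*\varphi\,\|\,G'*\varphi)\le Kq^{-1}T^4e^{-T^2}=o(1/N).$$
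Thus $\tau\to0$ for this pair.

Both second moments are $O(\rho_N^2)$, which is eventually below $\min\{\delta^2,1\}$. In case (i), $\int t_-\,dG'=O(\ell^{-1/2})=o(\Delta)$. In case (ii), $e^{-m_N}\le\Delta\sqrt\ell$ and $\Delta=N^{-o(1)}$, so
$$\int t_-\,dG'\le e^{-\xi m_N}\Delta+q=o(\Delta).$$
Lemma 3 therefore applies. The respective gaps are at least
$$(1-q)\frac{\beta-\xi}T\qquad\text{and}\qquad(1-q)\frac{\kappa-\xi}{(1+\xi)m_NT}.$$
Let $N\to\infty$ and then $\xi\to0$ in the upper and lower bounds. □

### A.6. Proof of Proposition 4

Let $w^\circ$ predict the constant vector $(1/2,0)$. Every capped prediction under $w^\circ$ equals zero, its largest possible value. Since $\mu\le1$ and $r$ is non-increasing, $w^\circ$ minimizes the regularizer. Any DDR minimizer $\hat w$ therefore has squared loss no larger than that of $w^\circ$.

Let $\tilde w$ be the least-squares weights, and let $\|w\|_N^2=N^{-1}\sum_n\|\hat z_n(w)\|_2^2$. By Pythagoras,
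$$\|\hat w-\tilde w\|_N\le\|w^\circ-\tilde w\|_N.$$
The sample Gram matrix of $(1,x)$ converges to the identity, and $\tilde w\to w^\circ$ in probability. Hence $\hat w\to w^\circ$ in probability, uniformly over $\lambda,\mu,r$. The probability of choosing route 2 at a test point tends to one. The regret is $1/4$ times that probability. □

### A.7. Proof of Proposition 5

Rounding $t+\epsilon_j$ to the grid $2\alpha\mathbb Z$ gives one of the two grid points surrounding $t$, and the result has mean $t$. Since zero is a grid point, $Q$ is affine between these two points. Hence $\mathbb E\,\psi(t+\epsilon_j)=Q(t)$. As $|\psi(t)|\le|t|+\alpha$, Lemma 1 with $u_j=\psi(\tilde z_j)$ gives the excess cost bound. □

### A.8. Proof of Corollary 2

Take $g$ from Section A.2, with $\xi=1/10$ and $\theta=20/\ell$. Define
$$H(t)=\int_t^\infty(s-t)^2g(s)^2\,ds.$$
This function is entire, of type at most $2\theta$. By (4), $0\le H\le K_1$ on $[0,\infty)$, for an absolute constant $K_1$. Local convergence gives $H(t)\ge t_-^2\int_0^1g^2\ge ct_-^2$. By (5), $\int_{\mathbb R}g^2\le N^{1/8}$ for large $N$. With (4), this yields $H(t)\le KN^{1/8}(1+t_-^2)$.

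Let $T^2=\ell/2$, $S(t)=H(Tt/(2\theta))$ and $\psi=S*V_T$. By Lemma 2, $\psi*\varphi=S$. For large $N$,
$$S\le K_1\text{ on }[0,\infty),\qquad S(t)\ge c\ell^3t_-^2,\qquad|\psi(t)|\le N^{2/5}(1+t_-^2).$$
Put $\bar\psi=N^{-1}\sum_n\psi(\tilde z_n)$. Reject if $\min_n\tilde z_n<-2\sqrt\ell$ or $\bar\psi>2K_1$.

Whenever $\min_n\check z_n\ge-3\sqrt\ell$, the variance of $\bar\psi$ is at most $K\ell^2N^{-1/5}$. Under the null, $\mathbb E\bar\psi\le K_1$, and the first rejection event has probability at most $1/N$. Chebyshev's inequality shows that the type I error tends to zero.

Under the alternative, if some $\check z_n<-3\sqrt\ell$, the first rejection event has probability tending to one. Otherwise, the variance bound applies and
$$\mathbb E\bar\psi\ge c\ell^3\|\check z_-\|_2^2/N\ge3K_1,$$
provided the separation constant is large enough. Chebyshev's inequality completes the proof. □
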